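# Local Hashing Is Complete for Counting at Bounded Variance, with a Sharp Gap for One-Round Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\epsilon$-local differential privacy (LDP), the number of users holding a given value can be estimated with variance $O(n)$, however large the domain. For rare values, Optimized Local Hashing achieves about $Vn$, where $V=4e^\epsilon/(e^\epsilon-1)^2$. We determine which other counting questions behave this way.

A *question* is a Boolean predicate $W(x,y)$ on a user's value $x$ and a query $y$. Its *price* is the optimal worst-case mean squared error of one count, divided by $n$ and maximized over finite input domains. For every fixed $\epsilon>0$, we prove that the price stays bounded in $n$ exactly when $W$ is a finite Boolean combination of equality tests. This holds even for biased and fully interactive protocols.

For one-round protocols, every other question has price at least $(4/\pi^2-o(1))V\ln^2 n$. A new protocol attains this bound, constant included, for counting binary strings within Hamming distance one of the query. The main tool is a structure theorem for Boolean matrices of small approximate factorization norm, with an asymptotically optimal threshold.

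## 1 Introduction

In the local model of differential privacy [2, 3], users randomize their data before anyone else sees it. Systems such as RAPPOR [4] use this model to collect statistics about strings, where the domain can be far larger than the population. Such collection is possible because the error of one frequency estimate need not grow with the domain [5].

Wang, Blocki, Li and Jha [1] optimized this error within their class of *pure* protocols. They obtained Optimized Unary Encoding (OUE) and Optimized Local Hashing (OLH). For a value held by no user, both have variance $Vn$, where
$$V=\frac{4e^\epsilon}{(e^\epsilon-1)^2}.$$
This is four times the variance of binary randomized response. They described it as a cap on the price of a large domain and asked for an information-theoretic explanation. They also regarded frequency estimation as a necessary component of other LDP tasks.

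The optimal constant for plain frequency estimation is now known [6, 7]. That does not explain when a cap exists. An analyst may want to count the users whose value is close to a query, contains it, or is smaller than it. Which of these questions have a cap? Could a biased or interactive protocol achieve one where frequency oracles cannot? What is the smallest price when there is no cap?

We answer these questions for Boolean predicates defined on all input-query pairs. Throughout, $\epsilon>0$ is fixed, and error means the worst-case mean squared error of a single count. Our contributions are as follows.

- **Completeness.** A question has bounded price exactly when it is a finite Boolean combination of equality tests. It then has a pure protocol in which each user runs a frequency oracle on one of finitely many keys. Bias, nonlinear aggregation and full interaction add no further questions to this class (Theorem 8).

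- **A gap.** For one-round protocols, every other question has price at least $\frac4{\pi^2}V\ln^2n-O(\ln^{3/2}n)$. The error term does not depend on the question (Theorem 6).

- **A matching protocol.** Counting binary strings with at most one flipped bit has one-round price $(\frac4{\pi^2}+o(1))V\ln^2n$ (Theorem 7). Asymptotically, no question without a cap is cheaper.

- **A sharp structure theorem.** A Boolean matrix that is entrywise $\alpha$-close to a matrix of factorization norm at most $(\frac4\pi-o(1))\ln\frac1\alpha$ is a finite signed sum of equality tests (Theorem 5). The constant $4/\pi$ is optimal as $\alpha\to0$. The case of exact factorizations was recently proved by Beke et al. [9]. Our proof does not use their result.

**Roadmap.** Section 2 gives the model and existing protocols. Section 3 relates protocols to factorizations and explains the factor four. Section 4 proves the structure theorem and the gap, and Section 5 gives the matching protocol. Section 6 classifies all questions. Sections 7 and 8 discuss related work and conclude.

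## 2 Background and Existing Protocols

### 2.1 Local Differential Privacy Protocols

**Definition 1 (LDP).** A randomizer with output distributions $(Q_x)$ is $\epsilon$-LDP if $Q_x\le e^\epsilon Q_{x'}$ for all inputs $x,x'$.

In a *one-round* protocol, a public seed $R$ is drawn first. User $j$ then sends a report $Z_j$ from an $\epsilon$-LDP randomizer, which may depend on $j$ and $R$.

In a *fully interactive* protocol, users may speak repeatedly, in an order that depends on earlier messages. The whole transcript must be $\epsilon$-LDP in each user's input. Since users have independent private coins, the transcript $t$ has a density of the form
$$\prod_j q_j(t,x_j),\qquad q_j(t,x)\le e^\epsilon q_j(t,x').\tag{1}$$
In both models, the aggregator may compute any function of the transcript.

**Problem Definition and Notation.** A *question* is a map $W:X\times Y\to\{0,1\}$, where $X$ and $Y$ may be infinite. There are $n$ users with values $x_1,\dots,x_n$. One run of a protocol must provide, for every query $y$, an estimate $\tilde c(y)$ of
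$$c(y)=\sum_jW(x_j,y).$$
Frequency estimation is the case $W(x,y)=\mathbf 1[x=y]$.

**Definition 2 (Price).** The one-round price of $W$ is
$$\Pi_n(W)=\sup_{D\subseteq X\text{ finite}}\ \inf_{\text{protocols on }D}\ \sup_{x_1,\dots,x_n\in D,\ y\in Y}\frac{\mathbb E\,(\tilde c(y)-c(y))^2}{n}.$$
The price $\Pi_n^{\rm int}(W)$ is defined in the same way for fully interactive protocols.

The protocol may be tailored to $D$. The constant estimate $n/2$ shows that $\Pi^{\rm int}_n\le\Pi_n\le n/4$. Constants in $O(\cdot)$ may depend on $\epsilon$.

### 2.2 OUE and OLH

OUE [1] reports an independent bit for each possible key. The bit of the user's own key is 1 with probability $1/2$. Every other bit is 1 with probability $q=1/(e^\epsilon+1)$. This is $\epsilon$-LDP.

The normalized bit $(\text{bit}-q)/(\frac12-q)$ has mean 1 and second moment $V+2$ at the user's key. At any other key it has mean 0 and second moment $V$.

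When $e^\epsilon$ is an integer, OLH produces a support bit with the same distribution at each key. It sends only a hash function and one of $e^\epsilon+1$ symbols. We analyze OUE, and OLH can replace it throughout for these $\epsilon$.

### 2.3 Factorization Norms

For a real matrix $A$ on $X\times Y$, let $\gamma(A)$ be the infimum of $\sup_x\|u_x\|\cdot\sup_y\|v_y\|$ over representations $A(x,y)=\langle u_x,v_y\rangle$ in a real Hilbert space. This is the usual $\gamma_2$ norm. Put
$$\gamma_\alpha(W)=\inf\{\gamma(A):\|A-W\|_\infty\le\alpha\},$$
where $\|\cdot\|_\infty$ is the supremum of the absolute entries. We use three standard facts; see [10] for background.

- The norm $\gamma$ is submultiplicative under entrywise products. A matrix depending only on $y$ has $\gamma(A)=\|A\|_\infty$.
- $\gamma_\alpha(W)$ is the supremum of $\gamma_\alpha(W|_{D\times Y})$ over finite $D$. This follows by taking a pointwise limit of Gram matrices.
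- By Grothendieck's inequality, a finite matrix can be written as $\sum_i\lambda_if_i(x)g_i(y)$, with $f_i,g_i$ taking values $\pm1$ and $\sum_i|\lambda_i|\le2\gamma(A)$.

## 3 A Framework for Counting Questions

**Definition 3 (Hashable questions).** An *equality test* is a matrix $\mathbf 1[a(x)=b(y)]$, where $a$ and $b$ are arbitrary maps into a set of keys. A question is *hashable* if it is a finite sum of equality tests with signs $\pm1$.

The constant 1 is an equality test, and so is a product of two tests. Hence the hashable questions are exactly the finite Boolean combinations of equality tests. Every test has $\gamma\le1$.

The next definition extends that of [1] from equality to general questions.

**Definition 4 (Pure protocols).** A protocol is *pure* for $W$ if each report specifies a set of supported queries, and there are $p^*>q^*$ with the following property. A user holding $x$ supports $y$ with probability $p^*$ if $W(x,y)=1$, and with probability $q^*$ otherwise.

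Subtracting $nq^*$ from the number of supporting reports and dividing by $p^*-q^*$ gives an unbiased count. Its variance is at most $n/(4(p^*-q^*)^2)$.

### 3.1 Sampling an Equality Test

Take countably many tests $E_t=\mathbf 1[a_t(x)=b_t(y)]$ with real weights $\mu_t$, where $0<M=\sum_t|\mu_t|<\infty$.

**Encoding.** Each user independently draws $t$ with probability $|\mu_t|/M$ and computes the key $a_t(x)$.

**Perturbing.** The user sends $t$ and an OUE report of the key. One extra position stands for all keys outside $a_t(D)$.

**Aggregation.** For query $y$, take each user's normalized bit at $b_t(y)$, multiply it by $M\operatorname{sgn}\mu_t$, and sum.

**Theorem 1.** Let $A=\sum_t\mu_tE_t$ and $B=\sum_t|\mu_t|E_t$. The protocol above is $\epsilon$-LDP and gives
$$\Pi_n(W)\le VM^2+2M\|B\|_\infty+n\|A-W\|_\infty^2.\tag{2}$$
Consequently, for every $\alpha\ge0$,
$$\Pi_n(W)\le16(V+2)\gamma_\alpha(W)^2+n\alpha^2.\tag{3}$$

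**Proof.** The index $t$ is independent of the input, so privacy follows from that of OUE. A user's contribution has mean $A(x,y)$ and second moment $VM^2+2MB(x,y)$. The contributions are independent, which gives (2).

On a finite $D$, the matrix $W$ has finitely many distinct columns. Apply Grothendieck's inequality to an approximation $A$ of this finite matrix, and write $fg=\mathbf 1[f=g]-\mathbf 1[f=-g]$. This gives $\|B\|_\infty\le M\le4\gamma(A)$, and (3) follows. ∎

### 3.2 Where the Factor Four Comes From

For a distribution $p$ on inputs, write $Q_p=\sum_xp_xQ_x$.

**Lemma 2.** Every $\epsilon$-LDP randomizer on a finite domain has an input distribution $\bar p$ such that $\chi^2(Q_x\|Q_{\bar p})\le1/V$ for every input $x$.

**Proof.** Fix $p$ and let $L_x=dQ_x/dQ_p$. At each output, $\sum_xp_xL_x=1$, and all $L_x$ lie in some interval $[l,e^\epsilon l]$. Expanding $\sum_xp_x(L_x-l)(e^\epsilon l-L_x)\ge0$ gives Kantorovich's inequality:
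$$\sum_xp_xL_x^2\le(e^\epsilon+1)l-e^\epsilon l^2\le\frac{(e^\epsilon+1)^2}{4e^\epsilon}=1+\frac1V.$$
So the continuous functions $z_x(p)=\chi^2(Q_x\|Q_p)-1/V$ satisfy $\sum_xp_xz_x(p)\le0$.

Let $z^+$ be the positive part of $z$, and let $s=\sum_xz_x^+$. By Brouwer's theorem, the map $p\mapsto(p+z^+)/(1+s)$ has a fixed point $\bar p$. There $z_x^+=s\bar p_x$, so
$$\sum_x(z_x^+)^2=s\sum_x\bar p_xz_x\le0.$$
Thus every $z_x(\bar p)\le0$. ∎

The two output distributions of binary randomized response have $\chi^2$-divergence $4/V$. Lemma 2 says that any number of private output distributions lie within $1/V$ of one center. The factor four is therefore the squared ratio of a diameter to a radius. A binary question compares one input with another, whereas a rare value in a large domain must be compared with a mixture.

### 3.3 From Protocols to Factorizations

Write $\theta_y(p)=\sum_xp_xW(x,y)$ and $\hat\theta_y=\tilde c(y)/n$. Suppose a protocol has mean squared error at most $n(\sigma-\frac12)^2$ on every dataset, where $\sigma\ge1$. When the inputs are drawn independently from $p$, the triangle inequality gives
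$$\mathbb E_p(\hat\theta_y-\theta_y(p))^2\le\sigma^2/n.\tag{4}$$

**Theorem 3.** Let $\sigma=\sqrt{\Pi_n(W)}+1$ and $0<\delta<1$. Then
$$\gamma_\alpha(W)\le1+\frac{\sigma}{\sqrt{(1-\delta)V}}\qquad\text{for }\alpha=\frac{2\sigma}{\delta\sqrt n}.$$

**Proof.** Fix a finite $D$ and a one-round protocol satisfying (4). Let $Q_x$ be the law of $(J,R,Z_J)$, where $J$ is a uniformly random user who holds $x$. Take $\bar p$ from Lemma 2, and put
$$g_x=dQ_x/dQ_{\bar p}-1\in L_2(Q_{\bar p}),\qquad g_h=\sum_xh_xg_x\quad(h\in\mathbb R^D).$$
Then $\|g_x\|^2\le1/V$ and $g_{\bar p}=0$.

Let $\|h\|_1=\delta$, and let $h^+,h^-$ be the positive and negative parts of $h$. Define distributions
$$p^\pm=h^\pm+(1-\|h^\pm\|_1)\bar p,\qquad p^s=(1-s)p^-+sp^+\quad(0\le s\le1).$$
Relative to its law under $\bar p$, the transcript under $p^s$ has density $\prod_j(1+g_{p^s}(j,R,Z_j))$. Each factor is at least $1-\delta$ and has derivative $g_h(j,R,Z_j)$ in $s$.

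Given $R$, the users' scores are independent and have mean zero. The Fisher information in $s$ is therefore
$$n\int\frac{g_h^2}{1+g_{p^s}}\,dQ_{\bar p}\le\frac{n\|g_h\|^2}{1-\delta}.$$
By Cauchy–Schwarz and (4), $|\frac d{ds}\mathbb E_{p^s}\hat\theta_y|\le\sigma\|g_h\|/\sqrt{1-\delta}$. The bias at each endpoint is at most $\sigma/\sqrt n$. These two bounds control $\theta_y(p^+)-\theta_y(p^-)$ and give
$$\Big|\sum_xh_x\big(W(x,y)-\theta_y(\bar p)\big)\Big|\le\alpha\|h\|_1+\frac{\sigma}{\sqrt{1-\delta}}\|g_h\|.$$

By homogeneity this holds for all $h$. Apply the Hahn–Banach theorem to the subspace of pairs $(h,g_h)$, with the norm on the right-hand side. It gives a vector $v_y$ with $\|v_y\|\le\sigma/\sqrt{1-\delta}$ and
$$|W(x,y)-\theta_y(\bar p)-\langle g_x,v_y\rangle|\le\alpha\quad\text{for all }x\in D.$$
The matrix $\theta_y(\bar p)$ has norm at most 1. Taking the supremum over $D$ finishes the proof. ∎

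Interactive protocols satisfy a weaker statement, which suffices for the classification.

**Theorem 4.** If $\liminf_n\Pi_n^{\rm int}(W)<\infty$, then $\sup_{\alpha>0}\gamma_\alpha(W)<\infty$.

**Proof.** There is a $\sigma$ such that, for infinitely many $n$, every finite $D$ has a protocol satisfying (4). Let $d=|D|$ and fix $x_0\in D$. Draw the coordinates $p_x$, $x\ne x_0$, independently and uniformly from $[0,1/d]$, and put the remaining mass on $x_0$.

Write $q_j(t,p)=\sum_xp_xq_j(t,x)$. By (1), the score for $p_x$ is
$$u_x=\sum_j\frac{q_j(t,x)-q_j(t,x_0)}{q_j(t,p)}.$$
Each term is at most $e^\epsilon-1$ in absolute value. Given $p$, the terms have mean zero and are pairwise orthogonal, because the density (1) integrates to 1 for every choice of inputs.

Work in $L_2$ of the joint law of $(p,t)$, and let $v_y=\hat\theta_y-\theta_y(p)$. Then $\|u_x\|\le(e^\epsilon-1)\sqrt n$ and $\|v_y\|\le\sigma/\sqrt n$. For $x\ne x_0$, the inner product $\langle u_x,v_y\rangle$ is the average of $\partial\,\mathbb E_p\hat\theta_y/\partial p_x$. Integrating over $p_x$ and bounding the bias at both endpoints gives
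$$|\langle u_x,v_y\rangle-W(x,y)+W(x_0,y)|\le2d\sigma/\sqrt n.$$
This also holds at $x_0$, where $u_{x_0}=0$.

For any $\alpha>0$, taking $n$ large shows that $\gamma_\alpha(W|_{D\times Y})\le1+(e^\epsilon-1)\sigma$. This bound does not depend on $D$. ∎

## 4 Cheap Questions Are Hashable

### 4.1 The Structure Theorem

**Theorem 5.** Let $0<\alpha<\frac12$, $m=\frac4\pi\ln\frac1\alpha$, and $0\le\Gamma<m-2\sqrt m-1$. There is a finite $L=L(\alpha,\Gamma)$ such that every Boolean matrix $W$ with $\gamma_\alpha(W)\le\Gamma$ is a signed sum of at most $L$ equality tests.

The idea is to project a factorization alternately onto the information in $x$ and the information in $y$. We arrange that these projections keep all inner products close to 0 or 1. If the norm is small, the rounded value cannot change along the way. It is then determined by the information that $x$ and $y$ share, which equality tests capture.

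**Proof.** After increasing $\Gamma$ slightly, fix vectors in a Hilbert space $H$ with
$$\|u_x\|\le1,\qquad\|v_y\|\le\Gamma,\qquad|\langle u_x,v_y\rangle-W(x,y)|\le\alpha.$$
Let $K=[-\alpha,\alpha]\cup[1-\alpha,1+\alpha]$. Write $[t]=1$ if $t>\frac12$, and $[t]=0$ otherwise. We identify Boolean matrices with subsets of $\Omega=X\times Y$.

Fix an ultrafilter $\omega$ on $\Omega$. "Almost everywhere" (a.e.) means on a set belonging to $\omega$. Give the bounded maps $\Omega\to H$ the inner product
$$\langle\phi,\psi\rangle=\lim_{e\to\omega}\langle\phi(e),\psi(e)\rangle.$$
Quotienting by null vectors and completing gives a Hilbert space $\mathcal H$.

Call a map $a$ on $X$ a *shared key* if $a(x)=b(y)$ a.e. for some map $b$ on $Y$. A finite tuple of shared keys is again a shared key. Define three closed subspaces:

- $\mathcal H_X$, generated by the bounded functions of $x$;
- $\mathcal H_Y$, generated by the bounded functions of $y$;
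- $\mathcal H_0$, generated by the bounded functions of shared keys.

Then $\mathcal H_0\subseteq\mathcal H_X\cap\mathcal H_Y$. Let $P_X,P_Y,P_0$ be the orthogonal projections.

Let $\mathcal U$ be the weak closure in $\mathcal H$ of the set of all maps with values in $\{u_x:x\in X\}$. Define $\mathcal V$ in the same way from $\{v_y:y\in Y\}$. Since $K$ is closed, taking limits in one argument at a time gives
$$\langle\phi,\psi\rangle\in K\qquad(\phi\in\mathcal U,\ \psi\in\mathcal V).\tag{5}$$
Finally, put $\mathbf u(x,y)=u_x$ and $\mathbf v(x,y)=v_y$. Then $[\langle\mathbf u,\mathbf v\rangle]=1$ exactly when $W\in\omega$.

**Step 1: each $P\in\{P_X,P_Y,P_0\}$ maps $\mathcal U$ into $\mathcal U$ and $\mathcal V$ into $\mathcal V$.**

We treat $\mathcal V$; the proof for $\mathcal U$ is the same. Since $P$ is weakly continuous, it suffices to consider a map $\phi$ with values in $\{v_y\}$.

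Take $z_1,\dots,z_k\in\mathcal H$ and $\eta>0$. Choose bounded maps $\psi_i$ with $\|\psi_i-Pz_i\|\le\eta$, all of which are functions of one map $s$. According to $P$, the map $s$ is $x$, $y$, or a shared key. The set
$$\Omega'=\{e:|\langle\phi(e),\psi_i(e)\rangle-\langle\phi,\psi_i\rangle|\le\eta\text{ for all }i\}$$
belongs to $\omega$.

Choose one representative in each fiber of $s$, taking it in $\Omega'$ whenever the fiber meets $\Omega'$. Let $\phi'(e)$ be the value of $\phi$ at the representative of the fiber of $e$. Then $\phi'\in\mathcal V$ and $P\phi'=\phi'$.

Each $\psi_i$ is constant on fibers, so $|\langle\phi'(e),\psi_i(e)\rangle-\langle\phi,\psi_i\rangle|\le\eta$ on $\Omega'$. Hence
$$|\langle\phi'-P\phi,z_i\rangle|=|\langle\phi'-\phi,Pz_i\rangle|\le(1+2\Gamma)\eta.$$
Every weak neighborhood of $P\phi$ therefore meets $\mathcal V$, and $P\phi\in\mathcal V$.

**Step 2: if $\mathbf w$ is the projection of $\mathbf v$ onto $\mathcal H_X\cap\mathcal H_Y$, then $\mathbf w\in\mathcal V$ and $[\langle\mathbf u,\mathbf v\rangle]=[\langle\mathbf u,\mathbf w\rangle]$.**

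The operator $G=P_YP_XP_Y$ is self-adjoint with spectrum in $[0,1]$. By von Neumann's theorem on alternating projections, $G^k\mathbf v\to\mathbf w$. By Step 1, all these vectors lie in $\mathcal V$, and so does $\mathbf w$. For odd $r\ge1$, put
$$F(r)=\langle\mathbf u,G^{(r-1)/2}\mathbf v\rangle\in K.$$
For large $r$, the value $[F(r)]$ equals $\beta=[\langle\mathbf u,\mathbf w\rangle]$. Suppose $[F(1)]\ne\beta$, and let $r_0$ be the largest odd number with $[F(r_0)]\ne\beta$.

The hypothesis implies $m>1$. Let $\tau=1-1/\sqrt m$ and
$$T(z)=\sin\big(m\operatorname{artanh}(\tau z)\big)=\sum_{r\text{ odd}}c_rz^r.$$
Then $|T|\le1$ on $[0,1]$ and $c_1=m-\sqrt m$. On the open unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, so $|\sin(m\operatorname{artanh}z)|\le e^{\pi m/4}=1/\alpha$. Cauchy's estimate gives $|c_r|\le\tau^r/\alpha$, and therefore $\alpha\sum_r|c_r|\le\sqrt m$.

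By the choice of $r_0$, we have $\sum_rc_r[F(rr_0)]=\beta T(1)\pm c_1$. Thus
$$\Big|\sum_rc_rF(rr_0)\Big|\ge c_1-1-\alpha\sum_r|c_r|\ge m-2\sqrt m-1>\Gamma.\tag{6}$$

Now let $f(\lambda)=\sum_rc_r\lambda^{(rr_0-1)/2}$, so that $\lambda f(\lambda)^2=T(\lambda^{r_0/2})^2\le1$ on $[0,1]$. The vector $\psi=f(G)\mathbf v$ lies in $\mathcal H_Y$, so
$$\|P_X\psi\|^2=\langle\psi,G\psi\rangle=\langle\mathbf v,Gf(G)^2\mathbf v\rangle\le\Gamma^2.$$
The sum in (6) equals $\langle\mathbf u,\psi\rangle=\langle\mathbf u,P_X\psi\rangle$, which has absolute value at most $\Gamma$. This contradiction proves Step 2.

**Step 3: $[\langle\mathbf u,\mathbf w\rangle]=[\langle P_0\mathbf u,P_0\mathbf v\rangle]$.**

The vector $\mathbf w$ can be approximated from $x$ alone and from $y$ alone. We round these approximations to obtain an exact shared key.

Fix $\eta>0$ with $3\eta<\frac12-\alpha$. Choose bounded maps $\xi(x)$ and $\zeta(y)$, each at distance less than $\eta$ from $\mathbf w$. The *pattern* of $h\in H$ is the sequence $([\langle u_{x'},h\rangle])_{x'\in X}$. Call $h$ *clear* if $|\langle u_{x'},h\rangle-\frac12|\ge2\eta$ for every $x'$.

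The vector $\xi(x)$ is clear a.e. Otherwise, since $\omega$ is an ultrafilter, it is a.e. not clear. Choosing a violating $u_{x'}$ at each such point gives $\phi\in\mathcal U$ with $|\langle\phi,\mathbf w\rangle-\frac12|\le3\eta$, contrary to (5).

Also, $\|\xi(x)-\zeta(y)\|<2\eta$ a.e. So $\xi(x)$ and $\zeta(y)$ have the same pattern a.e., and the pattern of $\xi(x)$ is a shared key.

For each pattern that occurs, choose one vector with that pattern from the range of $\xi$, clear if possible. Let $\xi_0(x)$ be the vector chosen for the pattern of $\xi(x)$. Then $\xi_0\in\mathcal H_0$.

If $\phi$ takes values in $\{u_{x'}\}$, then $\langle\phi,\xi\rangle$ and $\langle\phi,\xi_0\rangle$ are on the same side of $\frac12$, at distance at least $2\eta$ from it. Hence
$$(\langle\phi,\mathbf w\rangle,\langle\phi,\xi_0\rangle)\in(-\infty,\tfrac12-\eta]^2\cup[\tfrac12+\eta,\infty)^2.$$
This set is closed, so the same holds for every $\phi\in\mathcal U$. Apply it to $\mathbf u$ and to $P_0\mathbf u$, which lies in $\mathcal U$ by Step 1:
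$$[\langle\mathbf u,\mathbf w\rangle]=[\langle\mathbf u,\xi_0\rangle]=[\langle P_0\mathbf u,\xi_0\rangle]=[\langle P_0\mathbf u,\mathbf w\rangle]=[\langle P_0\mathbf u,P_0\mathbf v\rangle].$$
The last equality uses $P_0\mathbf w=P_0\mathbf v$.

**Step 4: whether $W\in\omega$ depends only on which equality tests belong to $\omega$.**

Those tests determine the pairs of bounded maps $\xi:X\to H$ and $\zeta:Y\to H$ with $\xi(x)=\zeta(y)$ a.e. The maps $\xi$ in such pairs form a dense subspace of $\mathcal H_0$.

On this subspace, $\langle\xi,\xi'\rangle$ and $\langle\mathbf u,\xi\rangle$ are $\omega$-limits of functions of $x$ alone. Likewise, $\langle\mathbf v,\xi\rangle=\langle\mathbf v,\zeta\rangle$ is the limit of a function of $y$ alone. The tests determine these limits too, because all sets $X'\times Y$ and $X\times Y'$ are equality tests.

So the tests determine the Hilbert space $\mathcal H_0$ and the two functionals represented by $P_0\mathbf u$ and $P_0\mathbf v$. They therefore determine $\langle P_0\mathbf u,P_0\mathbf v\rangle$. By Steps 2 and 3, they determine $[\langle\mathbf u,\mathbf v\rangle]$.

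**Step 5: compactness.**

Let $\mathcal B$ be the Boolean algebra generated by the equality tests. Every ultrafilter $\omega$ containing $W$ contains some $B_\omega\in\mathcal B$ with $B_\omega\subseteq W$. Otherwise $\omega\cap\mathcal B$ together with $\Omega\setminus W$ would extend to an ultrafilter, contradicting Step 4.

Finitely many sets $B_\omega$ cover $W$. Otherwise the sets $W\setminus B_\omega$ would all belong to one ultrafilter $\omega^*$, which would contain both $B_{\omega^*}$ and $W\setminus B_{\omega^*}$. Thus $W\in\mathcal B$, so $W$ is hashable.

Finally, suppose that matrices $W_1,W_2,\dots$ satisfying the hypothesis needed unboundedly many tests. Their block-diagonal union also satisfies the hypothesis, by taking the orthogonal sum of their factorizations. It is therefore a finite signed sum of tests. Restricting this sum to each block gives a contradiction. ∎

### 4.2 The Gap

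**Theorem 6.** For every $\epsilon>0$ there is a constant $C$ with the following property. If
$$\Pi_n(W)<\frac4{\pi^2}V\ln^2n-C\ln^{3/2}n$$
for even one $n\ge2$, then $W$ is hashable. The number of tests needed is bounded in terms of $n$ and $\epsilon$ alone.

**Proof.** Increasing $C$ makes the statement vacuous for small $n$, so let $n$ be large. Set
$$\delta=\frac1{\ln n},\qquad\alpha=\frac{2\sqrt V\ln^2n}{\sqrt n},\qquad m=\frac4\pi\ln\frac1\alpha,\qquad\Gamma=m-2\sqrt m-2.$$
Put $\sigma_n=\sqrt{(1-\delta)V}\,(\Gamma-1)$. Then $\sigma_n=\frac2\pi\sqrt V\ln n-O(\sqrt{\ln n})$.

For $C$ large enough, the hypothesis gives $\sqrt{\Pi_n(W)}+1\le\sigma_n\le\sqrt V\ln n$. Theorem 3 then gives $\gamma_\alpha(W)\le\Gamma$, and Theorem 5 applies. ∎

## 5 An Optimal Protocol for One Typo

For finite binary strings, let $\mathrm{Typo}(x,y)=1$ if $x$ and $y$ have equal length and differ in at most one position.

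Suppose each position is hidden independently with probability $\rho$. Two strings at distance $k$ then agree on the visible positions with probability $\rho^k$. A signed combination of several values of $\rho$ can isolate $k=1$. We call the resulting protocol *Extrapolated Local Hashing* (ELH).

Let $n\ge2$ and $m=\frac2\pi\ln n$. For $i\ge0$, define
$$w_i=\frac{8m}{\pi^2}\cdot\frac{(-1)^i}{(2i+1)^2},\qquad\rho_i=\tanh\frac{(2i+1)\pi}{2m}.$$
Then $\sum_i|w_i|=m$. Let $\ell$ be the largest string length in $D$, and let $\operatorname{par}(x)$ be the parity of the bits of $x$.

**Encoding.** With probability $1/(m+1)$, use the key $x$. For each $i\ge0$, with probability $|w_i|/(m+1)$, use level $i$ instead. At level $i$, draw $S\subseteq\{1,\dots,\ell\}$ by including each position independently with probability $1-\rho_i$. The key is then $(|x|,\operatorname{par}(x),x|_S)$.

**Perturbing.** Send these random choices and an OUE report of the key.

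**Aggregation.** In the first case, read the normalized bit at $y$. At level $i$, read it at $(|y|,1-\operatorname{par}(y),y|_S)$ and multiply by $(-1)^i$. Sum over users and multiply by $m+1$.

**Cost.** When $e^\epsilon$ is an integer and the random choices come from the public seed, OLH reduces the report to one of $e^\epsilon+1$ symbols.

**Theorem 7.** For every fixed $\epsilon>0$,
$$\Pi_n(\mathrm{Typo})=\Big(\frac4{\pi^2}+o(1)\Big)V\ln^2n,$$
and ELH attains this price.

**Proof.** ELH is the protocol of Theorem 1 with $M=m+1$. Its mean $A(x,y)$ equals $\mathrm{Typo}(x,y)$ when the lengths differ or the distance is even. At odd distance $k$, it equals $\sum_iw_i\rho_i^k$. We claim that, for every $m>0$ and odd $k$,
$$\Big|\sum_iw_i\rho_i^k-\mathbf 1[k=1]\Big|\le\frac4{\pi\sinh(\pi m/4)}.\tag{7}$$

Integrate $\tanh^k(z)/(z^2\cos mz)$ around the rectangle $|\operatorname{Re}z|\le N\pi/m$, $|\operatorname{Im}z|\le\pi/4$, with $N$ an integer. In this strip, $\tanh$ is analytic and $|\tanh z|\le1$.

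On the vertical sides $|\cos mz|\ge1$, so their contribution vanishes as $N\to\infty$. On each horizontal side, $|\cos mz|\ge\sinh(\pi m/4)$ and $\int|z|^{-2}|dz|\le4$.

The residue at 0 is $\mathbf 1[k=1]$. The residues at $\pm(2i+1)\pi/(2m)$ are each $-w_i\rho_i^k/2$. The residue theorem gives (7).

With our choice of $m$, (7) gives $n\|A-\mathrm{Typo}\|_\infty^2=O(1)$. Since $\tanh t\le\min(1,t)$ for $t\ge0$,
$$\|B\|_\infty\le1+\sum_i|w_i|\rho_i=O(\ln(m+2)).$$
By (2), the price is at most $\frac4{\pi^2}V\ln^2n+O(\ln n\ln\ln n)$.

For the lower bound, by Theorem 6 it suffices to show that Typo is not hashable. This is known [11], and the proof is short. On $\{0,1\}^\ell$, the eigenvalues of Typo are $1+s_1+\dots+s_\ell$ for $s\in\{\pm1\}^\ell$. The norm $\gamma$ of a square matrix is at least its average singular value. Here that average is $\Omega(\sqrt\ell)$, whereas a signed sum of $L$ tests has $\gamma\le L$. ∎

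Inequality (7) also gives $\gamma_\alpha(\mathrm{Typo})\le\frac4\pi\ln\frac1\alpha+O(1)$. So the constant $4/\pi$ in Theorem 5 cannot be increased.

## 6 Which Protocol to Use

**Theorem 8.** Fix $\epsilon>0$. Every question $W$ is in exactly one of the following classes.

1. $W$ is a signed sum of finitely many equality tests, say $L$. Then $\Pi_n\le(V+2)L^2$ for all $n$.
2. $W$ is not hashable, but $\gamma_\alpha(W)<\infty$ for some $\alpha<\frac12$. Then $\Pi_n^{\rm int}\to\infty$, and for some $c,C'>0$ depending on $W$ and $\epsilon$,
$$\Big(\frac4{\pi^2}-o(1)\Big)V\ln^2n\le\Pi_n\le C'n^{1-c}.$$
3. $\gamma_\alpha(W)=\infty$ for all $\alpha<\frac12$. Then $\Pi_n=\Pi_n^{\rm int}=n/4$ for all $n$.

Moreover, $W$ is in class 1 exactly when it has pure protocols on all finite domains with the same $p^*>q^*$.

**Proof.** The bound for class 1 is (2). The lower bounds for class 2 follow from Theorems 4, 5 and 6.

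For the upper bound in class 2, take $A$ of finite norm with $\|A-W\|_\infty\le\alpha$. The matrix $A'=(A+\alpha)/(1+2\alpha)$ has entries in $[0,1]$ and is within $\beta=2\alpha/(1+2\alpha)<\frac12$ of $W$. Consider the entrywise majority polynomial
$$\sum_{i>k/2}\binom ki(A')^i(1-A')^{k-i}.$$
Its norm is at most $(2\gamma(A')+1)^k$. By Hoeffding's inequality, it is within $e^{-2k(1/2-\beta)^2}$ of $W$. Use (3) with $k$ a small multiple of $\ln n$.

For class 3, suppose that $\Pi_n^{\rm int}<\alpha^2n$ for some $n$ and some $\alpha<\frac12$. Fix a finite $D$ and a protocol meeting this bound, and clip its estimates to $[0,n]$. Let $\mathbb P_x$ be the law of the transcript when all users hold $x$, and fix $x_0\in D$. The matrix
$$\mathbb E_{\mathbb P_x}\hat\theta_y=\langle d\mathbb P_x/d\mathbb P_{x_0},\hat\theta_y\rangle_{L_2(\mathbb P_{x_0})}$$
is within $\alpha$ of $W$ and has norm at most $e^{n\epsilon}$. This bound does not depend on $D$, so $W$ is not in class 3.

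Pure protocols with fixed $p^*>q^*$ have bounded price, which forces class 1. Conversely, let $W=\sum_{i=1}^Ls_iE_i$. Each user picks $i$ uniformly and runs OUE on $a_i(x)$. If $s_i=1$, the report supports $y$ when the bit at $b_i(y)$ is 1. If $s_i=-1$, it supports $y$ when that bit is 0. The support probability is a constant plus $(\frac12-q)W(x,y)/L$, so the protocol is pure. ∎

Table 1 gives examples. Comparison is in class 3 because its margin tends to zero as the domain grows [12]. The bounds for radius $r$ and for rank are proved in Appendix A.

| Question | Class | One-round price |
|---|---|---|
| $x=y$ | 1 | $O(1)$ |
| $y$ belongs to the user's set of bounded size | 1 | $O(1)$ |
| Binary Hamming distance at most 1 | 2 | $(\frac4{\pi^2}+o(1))V\ln^2n$ |
| Binary Hamming distance at most a fixed $r\ge1$ | 2 | $\Theta(\ln^{2r}n)$ |
| $\operatorname{rank}(x+y)\le1$ over $\mathbb F_2$ | 2 | $\Theta(4^{\sqrt{\log_2n}})$ |
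| $x\le y$ on the integers | 3 | $n/4$ |

*Table 1: Prices over unbounded domains, for fixed $\epsilon$.*

**Guideline.**

- In class 1, sample a test and run OUE or OLH on its key.
- In class 2, allow a small bias and sample from a signed mixture of tests. By (3) and Theorem 3 with $\delta=\frac12$, this achieves price $O(\Pi_n+1)$.
- In class 3, restrict the domain. Without that, no protocol has a better worst-case guarantee than the constant estimate.

**Discussion.** Every question on one fixed finite domain is hashable. The classification concerns guarantees that survive growth of the domain. Theorem 6 still constrains finite questions, because its bound on the number of tests does not depend on their size. That bound comes from compactness and is not explicit.

Interaction does not change the three classes. However, the $\ln^2n$ lower bound is proved only for one round.

## 7 Related Work

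OUE, OLH and pure protocols are due to Wang et al. [1], building on [4, 5]. Ye and Barg [6] found the asymptotically optimal squared error for distribution estimation. Pan [7] gives exact bounds for unbiased frequency estimation. Vatsalan et al. [13] study LDP counting with typos through Bloom filters.

The closest work in privacy is that of Edmonds, Nikolov and Ullman [8]. They characterize non-interactive LDP for linear queries by the approximate factorization norm, for small $\epsilon$ and maximum error, up to logarithmic factors. The connection used in Section 3 is theirs. A logarithmic loss would hide our gap, so Theorem 3 gives a per-query bound with the constant $V$. Its duality argument is in the spirit of Polyanskiy and Wu [14]. Fisher information bounds for fully interactive protocols appear in Barnes et al. [15].

Equality tests are called *blocky matrices* by Hambardzumyan, Hatami and Hatami [11]. They connected the conjecture that Boolean matrices of bounded norm are bounded sums of blocky matrices to a question about idempotent Schur multipliers. Goh and Hatami [16] proved a bound polylogarithmic in the dimension, and Beke et al. [9] settled the conjecture. The induction in [16] tolerates errors exponentially small in the *square* of the norm. A tolerance of that order would yield only an $\Omega(\ln n)$ price. We know of no earlier result for general matrices with the tolerance of Theorem 5.

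For abelian groups, the exact statement is Cohen's idempotent theorem [17]. Approximate versions are due to de Leeuw and Katznelson [18] and to Méla [19], who obtained a logarithmic threshold. Testing against an odd function with a large linear coefficient, as in Step 2, follows Méla's idea. Here alternating projections replace the group structure. Our use of ultrafilters and shared keys is inspired by weak normality in model theory [20].

ELH combines bit sampling [21] with the weights of the classical interpolation formula for the derivative of a band-limited function [22]. Göös, Harms and Riazanov [23] separate constant-cost randomized communication from equality queries, which motivated our rank example.

## 8 Conclusion

For Boolean counting under $\epsilon$-LDP, the cap observed by Wang et al. exists exactly for questions built from finitely many equality tests. Pure protocols based on frequency oracles handle all of them. In one round, every other question has price at least $(4/\pi^2-o(1))V\ln^2n$, and one binary typo attains this bound.

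Two problems remain open. The first is whether interactive protocols have a quantitative gap. The second is whether every question in class 2 has price $n^{o(1)}$.

## Appendix A: Additional Questions

**Theorem 9.** Fix $\epsilon>0$ and $r\ge1$. Hamming distance at most $r$ on binary strings has one-round price $\Theta(\ln^{2r}n)$. The question $\operatorname{rank}(x+y)\le1$ on square matrices over $\mathbb F_2$ has one-round price $\Theta(4^{\sqrt{\log_2n}})$. In both questions, objects of different sizes do not match.

**Proof.** We first determine $\gamma_\alpha$ as $\alpha\to0$. Both matrices are block diagonal, so we can treat each size separately.

Let $W(x,y)=w(x+y)$ on a finite vector space over $\mathbb F_2$. Consider a random walk with transition operator $\mathcal M$ and $k$-step displacement $S_k$. Suppose $T(z)=\sum_kc_kz^k$ is bounded by 1 in absolute value on the eigenvalues of $\mathcal M$. For uniform $x$,
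$$\sum_kc_k\,\mathbb E\langle u_x,v_{x+S_k}\rangle=\langle u,T(\mathcal M)v\rangle,$$
and $\|T(\mathcal M)\|\le1$. Therefore
$$\gamma_\alpha(W)\ge\Big|\sum_kc_k\,\mathbb E\,w(S_k)\Big|-\alpha\sum_k|c_k|.\tag{8}$$

**Hamming distance.** Let each step flip a random position. As the length grows, $\mathbb E\,w(S_k)\to\mathbf 1[k\le r]$. Take $T$ to be the Chebyshev polynomial of degree $s\equiv r\pmod2$. It has $|c_r|\sim s^r/r!$, $|c_k|\le s^k$ and $\sum_k|c_k|\le3^s$. With $s=\log_3(1/\alpha)+O(1)$, (8) gives $\gamma_\alpha=\Omega(\ln^r(1/\alpha))$.

For the upper bound, V. Markov's coefficient inequality states that a polynomial of degree at most $s$, bounded by 1 on $[-\frac12,\frac12]$, has $|c_k|\le(2s)^k$. By Hahn–Banach, there is a signed measure $\mu$ on this interval, of total variation $O(s^r)$, with
$$\int\rho^k\,d\mu=\mathbf 1[k\le r]\qquad(0\le k\le s).$$
Its higher moments are $O(s^r2^{-s})$. Each matrix $\rho^{\operatorname{dist}(x,y)}$ is positive semidefinite with unit diagonal, so it has norm 1. Taking $s=O(\ln(1/\alpha))$ gives $\gamma_\alpha=\Theta(\ln^r(1/\alpha))$.

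**Rank.** Let each step add $ab^{\mathsf T}$, with $a,b$ uniform vectors. The eigenvalues are of the form $2^{-i}$ with $i\ge0$. As the size grows, $\mathbb E\,w(S_k)\to\mathbf 1[k\le1]$. The polynomial
$$T(z)=2^sz\prod_{i=0}^{s-1}(1-2^iz)$$
is bounded by 1 on these eigenvalues. It has $c_0=0$, $c_1=2^s$ and $\sum_k|c_k|\le5\cdot2^{s(s+1)/2}$. By (8), $\gamma_\alpha\ge2^{s-1}$ whenever $\alpha\le2^{-s(s-1)/2}/10$.

For the upper bound, $Z(x,y)=2^{-\operatorname{rank}(x+y)}=\Pr_b[xb=yb]$ has norm at most 1. The entrywise product
$$\prod_{i=2}^{s+1}\frac{Z-2^{-i}}{\frac12-2^{-i}}$$
has norm $O(2^s)$. It equals 1 at rank one and is $O(2^{-s(s+1)/2})$ at all higher ranks. Adding a multiple of $\mathbf 1[x=y]$ of size $O(2^s)$ corrects rank zero. Hence $\gamma_\alpha=\Theta(2^{\sqrt{2\log_2(1/\alpha)}})$.

**From norms to prices.** Inequality (3) with $\alpha=n^{-1/2}$ gives both upper bounds. In particular, $\ln\sigma=O(\sqrt{\ln n})$ in Theorem 3. Apply that theorem with $\delta=\frac12$, so that $\alpha=4\sigma/\sqrt n$. For both questions, $\gamma_\alpha$ is then within a constant factor of $\gamma_{1/\sqrt n}$. This gives the matching lower bounds. ∎
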